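# Minimal-Width Attention Is Bayes Only for Independent Features and Bags of Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

A single quadratic attention metric on raw sufficient statistics reproduces Bayes' rule only when the dual potential is quadratic. Transformers, however, embed tokens before comparing them. We ask which exponential families one metric can serve after a shared nonlinear embedding of the least possible width, and we answer this for finite alphabets in the small-noise regime. With $k\ge2$ statistics, a head with a key bias needs width at least $k$, and $k$ suffices exactly when the statistics are independent in suitable linear coordinates. A head without bias needs width at least $k+1$, and $k+1$ suffices exactly when the observation is a bag of i.i.d. tokens, each with a type and at most one scalar mark. The head is then necessarily cosine attention. Both statements follow from a classification of all finite exponential families whose Fisher metric has constant sectional curvature. Flat families are products, negative curvature is impossible, and positive curvature equals $1/(4n)$ for a bag of $n$ tokens.

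## 1. Introduction

In in-context estimation, a model infers a latent symbol from a noisy observation and a prompt that describes the channel. Kunde et al. (2025) showed that one softmax head with the noise precision as its metric is asymptotically optimal for a Gaussian channel. Rubacher (2026) located the boundary of this picture among exponential families. One shared metric on mean parameters is exact if and only if the dual potential $A^*$ is quadratic. For other families that paper proposes an atlas of heads, and it remarks that earlier layers might reparameterize the statistics.

This remark raises two questions. (i) Which families can one metric serve once queries and keys pass through a common embedding? (ii) Can a spherical or hyperbolic similarity serve families that a Euclidean one cannot? With spare dimensions the problem is trivial, since an embedding of width $2k$ can store both the mean and the natural parameter. We therefore study the least possible width.

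The link to geometry is direct. A Bayes-aligned embedding is an isometry for the Fisher metric, and at minimal width its image is open in a Euclidean space, a sphere or a hyperbolic space. The obstruction is thus Riemannian curvature, which can vanish even when $\nabla^2A^*$ varies. The difficulty is to decide which families have constant curvature, since the curvature equation has an infinite-dimensional space of local solutions. We solve it using the faces of the mean polytope and the complex zeros of the partition function.

**Contributions.** The results concern finite alphabets and $k\ge2$ statistics.

- **Flat Means Independent.** The Fisher metric is flat if and only if the statistics are independent after a linear change of coordinates (Theorem 1).
- **Curvature Is Quantized.** A nonzero constant curvature equals $1/(4n)$ for an integer $n\ge1$ (Theorem 2).
- **Spherical Means a Bag of Tokens.** Curvature $1/(4n)$ occurs exactly for bags of $n$ marked tokens, a class strictly larger than the multinomials (Theorem 3).
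- **Sharp Boundary for Embedded Attention.** These two classes are exactly those served by a minimal-width head with and without a key bias, respectively (Theorem 4).

## 2. Setup

### 2.1. Exponential Families on a Finite Alphabet

Let the sufficient statistic $T$ take values in a finite set $\mathcal A\subset\mathbb R^k$, not necessarily in a lattice, with

$$\mathbb P_\eta(T=a)=\frac{c_ae^{a\cdot\eta}}{Z(\eta)},\qquad Z(\eta)=\sum_{a\in\mathcal A}c_ae^{a\cdot\eta},\qquad c_a>0 .$$

Assume that the polytope $\mathcal P=\operatorname{conv}\mathcal A$ has dimension $k\ge2$. Put $A=\log Z$ and let $A^*$ be its convex conjugate. The mean $\mu=\nabla A(\eta)$ ranges over the interior $\mathcal M$ of $\mathcal P$. The Fisher metric is $\nabla^2A$ in natural coordinates and $G=\nabla^2A^*$ in mean coordinates (Amari and Nagaoka, 2000).

An *exponential sum* is a finite linear combination of functions $e^{a\cdot\eta}$ with real $a$. For a face $\Gamma$ of $\mathcal P$, the terms of $Z$ with $a\in\Gamma$ form the partition function $Z_\Gamma$ of a family of dimension $\dim\Gamma$.

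### 2.2. Shared-Embedding Attention

A *head of width $d$* consists of a smooth embedding $\phi:\mathcal M\to\mathbb R^d$, an arbitrary $d\times d$ matrix $W$, and a smooth key bias $b:\mathcal M\to\mathbb R$. It is *bias-free* if $b=0$. Its score is

$$S(t,\mu)=\phi(t)^\top W\phi(\mu)+b(\mu).$$

Fix a finite class set $\mathcal X$ with $|\mathcal X|\ge2$ and a positive prior $P_X$. A context assigns a mean $\mu_x$ to each class. The query is the average $\bar T_N$ of $N$ independent statistics from one class drawn from $P_X$. The head outputs

$$\alpha_N(x)\propto P_X(x)\exp\{N S(\bar T_N,\mu_x)\}.$$

The output is arbitrary when $\bar T_N\notin\mathcal M$, an event of vanishing probability below.

**Definition 1.** A head is *Bayes-aligned* on a nonempty open set $K\subset\mathcal M$ if the following holds for every $\mu\in K$ and all vectors $(v_x)$. In the context $\mu_x=\mu+v_x/\sqrt N$, the total variation distance between $\alpha_N$ and the Bayes posterior tends to zero in probability.

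The scale $N^{-1/2}$ is the one at which the posterior has a nontrivial limit.

## 3. Attention as a Fisher Isometry

### 3.1. Which Heads Are Bayes-Aligned?

**Proposition 1** (Alignment criterion). *A head is Bayes-aligned on $K$ if and only if, on $K$,*

$$D\phi^\top W D\phi=G,\qquad \phi^\top WD\phi+Db=0. \tag{1}$$

*Proof.* The vector $\zeta=\sqrt N(\bar T_N-\mu)$ converges in law to a Gaussian mixture with full support. Drop the log prior, terms independent of $x$, and $o_P(1)$ terms. By Taylor's formula, the Bayes logit and the head's logit are

$$\zeta^\top Gv_x-\tfrac12v_x^\top Gv_x\qquad\text{and}\qquad \sqrt N\,S_\mu v_x+\zeta^\top S_{t\mu}v_x+\tfrac12v_x^\top S_{\mu\mu}v_x,$$

with derivatives taken at $(\mu,\mu)$. The Bayes log-odds are tight, so alignment means that the two sets of log-odds differ by $o_P(1)$.

Take one $v_x$ equal to zero and another arbitrary. This forces $S_\mu=0$ and $S_{t\mu}=G$, which is (1). Conversely, differentiating $S_\mu(\mu,\mu)=0$ gives $S_{\mu\mu}=-G$, so under (1) the logits agree. ∎

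### 3.2. Narrow Heads Force Constant Curvature

**Proposition 2** (Width and curvature). *Let a head be Bayes-aligned on $K$.*

1. *Its width is at least $k$. If $d=k$, the Fisher metric is flat.*
2. *If it is bias-free, its width is at least $k+1$. If $d=k+1$, then $W$ is symmetric, $c=\phi^\top W\phi$ is a nonzero constant on $K$, and the Fisher metric has constant curvature $1/c$. If $c>0$, then $W\succ0$.*

*Proof.* The Fisher metric is analytic, so constant curvature on an open set extends to all of $\mathcal M$. By (1), $D\phi$ is injective. If $d=k$, then $W$ is symmetric positive definite and $\phi$ is a local isometry to Euclidean space.

Now let $b=0$, and work on a ball where $\phi\ne0$. The union of such balls is dense in $K$. Put $\mathcal H_\mu=\operatorname{im}D\phi(\mu)$. If $\phi=D\phi\,v$ at some point, then (1) gives $v^\top G=0$ and hence $\phi=0$. So $\phi(\mu)\notin\mathcal H_\mu$ and $d\ge k+1$.

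Suppose $d=k+1$. The skew form $W-W^\top$ vanishes on every hyperplane $\mathcal H_\mu$. If it is nonzero, its kernel has dimension $k-1\ge1$ and lies in every $\mathcal H_\mu$. A nonzero $\xi$ in this kernel satisfies $\phi^\top W\xi\equiv0$. Differentiating gives $\xi^\top W\xi=0$, although $W$ is positive definite on $\mathcal H_\mu$. Hence $W$ is symmetric, and $c$ is locally constant by (1).

If $c=0$, then $W\phi$ is orthogonal to both $\phi$ and $\mathcal H_\mu$. This gives $W\phi\equiv0$ and $WD\phi=0$, contradicting (1). So $\phi$ is a local isometry to the quadric $\xi^\top W\xi=c$. For $c>0$ we have $W\succ0$ and the quadric is a sphere. For $c<0$, $W$ is Lorentzian and each sheet is a hyperbolic space. In both cases the curvature is $1/c$. ∎

### 3.3. Two Constructions

**Definition 2.** Both classes below are defined up to an invertible affine change of $T$.

- A *product* is a family in which the coordinates of $T$ are independent, so that $A=\sum_jA_j(\eta_j)$.
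- A *bag of $n$ tokens* is generated by $n$ i.i.d. tokens. Each has a type $j\in\{1,\dots,J\}$, and tokens of some types also carry a nonconstant real mark with finitely many values. The statistic lists the counts of types $2,\dots,J$ and the total mark of each marked type. Equivalently,

$$Z=\Big(\sum_{j=1}^Je^{r_j}L_j(z_j)\Big)^n,\qquad r_1=0, \tag{2}$$

where each $L_j$ is a one-variable exponential sum with positive coefficients. For an unmarked type, $L_j$ is constant and $z_j$ is absent.

**Proposition 3** (Explicit heads). *A product is flat and has a head of width $k$ that is Bayes-aligned on $\mathcal M$. A bag of $n$ tokens has curvature $1/(4n)$ and has a bias-free head of width $k+1$ that is Bayes-aligned on $\mathcal M$.*

*Proof.* For a product, take $\phi_j=\int_0^{\eta_j}\sqrt{A_j''}$, $W=I$ and $b=-\frac12\|\phi\|^2$.

For a bag with type probabilities $p_j$, the chain rule for Fisher information gives the metric

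$$n\sum_j\Big(\frac{dp_j^2}{p_j}+p_j(\log L_j)''\,dz_j^2\Big).$$

Put $\theta_j=\frac12\int_0^{z_j}\sqrt{(\log L_j)''}$. Give $\phi$ the two coordinates $2\sqrt{np_j}\,(\cos\theta_j,\sin\theta_j)$ for each marked type, and the coordinate $2\sqrt{np_j}$ for each unmarked type. Then $\phi$ has $k+1$ coordinates, $\|\phi\|^2=4n$, and $\|d\phi\|^2$ is the displayed metric. So (1) holds with $W=I$ and $b=0$. ∎

**Remark 1** (Arbitrary contexts). If one of these embeddings is injective, as it is for products and multinomials, the head converges to Bayes uniformly over all contexts in a compact subset of $\mathcal M$.

Indeed, up to terms depending only on $t$, the two scores are $-\frac12\|\phi(t)-\phi(\mu)\|^2$ and the negative Bregman divergence $-D_{A^*}(t,\mu)$. On compact sets both are comparable to $-\|t-\mu\|^2$, and they differ by $O(\|t-\mu\|^3)$. With probability tending to one, the query is within $N^{-0.45}$ of its class mean. Classes farther than $N^{-0.4}$ from the query then get vanishing weight under both rules, and the remaining logits agree up to $O(N^{-0.2})$.

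## 4. Geometry: Curvature Near a Face of the Mean Polytope

### 4.1. Hessian Curvature and the Cone Construction

Let $\Phi$ have invertible Hessian, and write subscripts for directional derivatives. At each point define a commutative product of vectors by $\nabla^2\Phi(v*w,\cdot)=\nabla^3\Phi(v,w,\cdot)$, and put

$$Q_\Phi(v,w)=\nabla^3\Phi(v*v,w,w)-\nabla^3\Phi(v*w,v,w).$$

By the standard curvature formula for Hessian metrics (Totaro, 2004, Section 2), $\nabla^2\Phi$ has constant sectional curvature $\kappa$ if and only if

$$Q_\Phi(v,w)=-4\kappa\,(\Phi_{vv}\Phi_{ww}-\Phi_{vw}^2)\quad\text{for all }v,w. \tag{3}$$

We then say that $\Phi$ has curvature $\kappa$. The next lemma is the exponential form of Totaro's Corollary 2.3.

**Lemma 1** (Cone). *For $\lambda\ne0$, the function $\Phi(\eta_0,\eta)=e^{\eta_0+\lambda A(\eta)}$ is flat if and only if $A$ has curvature $\lambda/4$.*

*Proof.* The vector $\mathbf 1=\partial/\partial\eta_0$ is a unit for $*$, so adding multiples of it to $v$ or $w$ does not change $Q_\Phi$. Shift $\eta_0$ by a linear function of $\eta$ so that $\nabla A=0$ at the point considered. The Hessian of $\Phi$ is then $\Phi\cdot\operatorname{diag}(1,\lambda\nabla^2A)$. For $\eta$-directions $v,w$ we obtain

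$$Q_\Phi(v,w)=\lambda\Phi\,\big[Q_A(v,w)+\lambda(A_{vv}A_{ww}-A_{vw}^2)\big].\qquad∎$$

### 4.2. Expansion at a Face

We apply the following to two potentials: $\Phi=\log Z$, and $\Phi=\widehat Z^{1/n}$ with $\widehat Z=e^{n\eta_0}Z$. Fix a face $\Gamma$ of codimension $q\in\{1,2\}$. For $\Phi=\log Z$, first translate $\mathcal A$ so that $0\in\Gamma$.

Choose linear coordinates $(s,u)$, with $u\in\mathbb R^q$, in which the terms belonging to $\Gamma$ depend only on $s$. Then $Z$, respectively $\widehat Z$, equals

$$Z_0(s)+\sum_\beta Z_\beta(s)e^{\beta\cdot u},\qquad Z_\beta>0 .$$

The finitely many nonzero exponents $\beta$ generate a pointed cone $\mathcal C\subset\mathbb R^q$. When $q=2$, its boundary rays correspond to the two facets containing $\Gamma$. Expanding the logarithm or the root gives

$$\Phi=P(s)+\sum_{\beta\in\mathcal B}U_\beta(s)e^{\beta\cdot u}. \tag{4}$$

Here $P$ is the corresponding potential of $\Gamma$, and $\nabla^2P\succ0$. The set $\mathcal B\subset\mathcal C\setminus\{0\}$ is locally finite. Each $U_\beta$ is analytic on the whole $s$-space and is not identically zero.

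Call $\nu\in\mathbb R^q$ *admissible* if it is positive on $\mathcal C\setminus\{0\}$ and $\min_{\mathcal B}\beta\cdot\nu=1$. The terms with $\beta\cdot\nu=h$ form the *layer of height $h$*. The *first layer* $U$, of height 1, has positive coefficients, since only the linear term of the series contributes to it.

In $\Phi^\varepsilon(s,u)=\Phi(s,u+\nu\log\varepsilon)$, the layer of height $h$ is multiplied by $\varepsilon^h$. On each compact set the series converges, with all derivatives, for small $\varepsilon$. A *shear* $u\mapsto u+Ms$ preserves this whole description. Below, $v,v'$ are $s$-directions and $w$ is a $u$-direction.

**Lemma 2** (First layer). *Suppose that the exponents of the first layer span $\mathbb R^q$.*

1. *If $\Phi$ has curvature $\kappa$, then so does $P$.*
2. *If $\Phi$ is flat, then after a shear the first layer is independent of $s$.*

*Proof.* We have $U_{uu}\succ0$ and

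$$(\nabla^2\Phi^\varepsilon)^{-1}=\begin{pmatrix}(\nabla^2P)^{-1}+o(1)&O(1)\\O(1)&\varepsilon^{-1}(U_{uu}^{-1}+o(1))\end{pmatrix}. \tag{5}$$

Every derivative of $\Phi^\varepsilon$ involving $u$ is $O(\varepsilon)$. Thus $Q_{\Phi^\varepsilon}(v,v')\to Q_P(v,v')$, which proves part 1.

For part 2, the relation $U_\nu=U$ gives $\nabla\Phi^\varepsilon_{\nu\nu}-\nabla\Phi^\varepsilon_\nu=o(\varepsilon)$, so $\nu*\nu=\nu+(o(\varepsilon),o(1))$. It also gives $\nabla\Phi^\varepsilon_{v\nu}=\varepsilon\nabla U_v+o(\varepsilon)$. Hence

$$0=\lim_{\varepsilon\to0}\varepsilon^{-1}Q_{\Phi^\varepsilon}(\nu,v)=U_{vv}-U_{vu}U_{uu}^{-1}U_{uv}=\min_w\nabla^2U(v+w,v+w).$$

List the first-layer exponents $\beta_1,\dots,\beta_m$ in order along their line, with $m=1$ if $q=1$. Write the corresponding terms as $\omega_i=e^{\ell_i(s)+\beta_i\cdot u}$, and let primes denote derivatives along $v$. The identity becomes

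$$\sum_i\omega_i\ell_i''+\min_w\sum_i\omega_i(\ell_i'+\beta_i\cdot w)^2=0. \tag{6}$$

If $q=1$, then $\ell_1''=0$. If $q=2$, fix $s$ and send $u$ to infinity so that every ratio $\omega_{i+1}/\omega_i$ tends to zero. Choosing $w$ to cancel the first two squares shows that the minimum is $o(\omega_2)$, so $\ell_1''=\ell_2''=0$. Thus $\ell_1,\dots,\ell_q$ are affine, and a shear makes them constant.

Suppose now that $q=2$, $j\ge3$, and $\ell_1,\dots,\ell_{j-1}$ are constant. The choice $w=0$ bounds the minimum in (6) by $\omega_j(\ell_j'^2+o(1))$. The first two squares then force the minimizer to tend to zero, so the minimum equals $\omega_j(\ell_j'^2+o(1))$. Hence $\ell_j''+\ell_j'^2=0$ for every $v$. This says that $e^{\ell_j}$ is affine. Being positive everywhere, it is constant. Induction on $j$ finishes the proof. ∎

**Lemma 3** (First coupling). *Let $\Phi$ be flat, and let the exponents of the first layer $U$ span $\mathbb R^q$. Let $R(s,u)$ be the layer of height $h>1$, and suppose that all lower layers are independent of $s$. Compute $v*v$ from $P$ and $w*w$ from $U$. Then*

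$$R_{vv}=(1-h)R_{v*v}. \tag{7}$$

*If $\Phi=\widehat Z^{1/n}$ and $f$ is the $s$-component of $\mathbf 1$, then also*

$$P_f=P,\qquad R_f=(1-h)R,\qquad R_{ww}=hR_{w*w}. \tag{8}$$

*Proof.* Each derivative of $\Phi^\varepsilon$ involving both $s$ and $u$ equals that of $\varepsilon^hR$ up to $o(\varepsilon^h)$. The upper right block of (5) is therefore

$$-\varepsilon^{h-1}\big((\nabla^2P)^{-1}R_{su}U_{uu}^{-1}+o(1)\big).$$

To leading order in each block,

$$\nabla\Phi^\varepsilon_{vv}=(P_{vvs},\ \varepsilon^hR_{vvu}),\qquad \nabla\Phi^\varepsilon_{ww}=(\varepsilon^hR_{wws},\ \varepsilon U_{wwu}).$$

Also $\nabla\Phi^\varepsilon_{vw}=O(\varepsilon^h)$, so the second term of $Q_{\Phi^\varepsilon}(v,w)$ is $O(\varepsilon^{2h-1})=o(\varepsilon^h)$. The coefficient of $\varepsilon^h$ in $Q_{\Phi^\varepsilon}(v,w)=0$ gives

$$\nabla^3R(v*v,w,w)+\nabla^3R(v,v,w*w)=\nabla^2R(v*v,w*w). \tag{9}$$

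Take $w=\nu$. Since $\nu*\nu=\nu$ and $R_\nu=hR$, we get (7).

For the second potential write $\mathbf 1=(f,\nu')$. The identity $\partial_{\mathbf 1}\Phi=\Phi$ holds term by term in (4). On $P$ it gives $P_f=P$, hence $f*f=f$. On the first layer it gives $\nu'=\nu$. On $R$ it then gives $R_f=(1-h)R$. Taking $v=f$ in (9) yields the last identity in (8). ∎

### 4.3. Two Obstructions

**Lemma 4** (No shortcut at a ridge). *Let $\Phi$ be flat and $q=2$. Let $\beta^-,\beta^+$ be the points of $\mathcal B$ nearest the origin on the two boundary rays of $\mathcal C$. Then the vector $\nu$ defined by $\beta^\pm\cdot\nu=1$ is admissible.*

*Proof.* Suppose not. The polygon $\operatorname{conv}\mathcal B+\mathcal C$ then has a vertex $\beta^*$ in the interior of $\mathcal C$. It lies on two bounded edges, with admissible normals $\nu_0$ and $\nu_1$. For $\nu_t=(1-t)\nu_0+t\nu_1$ with $0<t<1$, the first layer is a single term $\omega_*$, with exponent $\beta^*$.

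Consider $h(t)=\min\{\beta\cdot\nu_t:\beta\in\mathcal B\setminus\mathbb R\beta^*\}$. On $[0,1]$ this is a minimum of finitely many affine functions. It equals 1 at both endpoints and exceeds 1 between them. So for some interior $t$ the minimum $h=h(t)$ is attained at least twice. Fix this $t$, and let $V=\sum\omega_\beta$ be the sum of the minimizing terms.

Choose coordinates $(u_1,u_2)$ with $\beta^*=(1,0)$, and use subscripts $1,2$ for derivatives in them. Then

$$\Phi^\varepsilon=P+\varepsilon\omega_*+o(\varepsilon),\qquad \Phi_2^\varepsilon=\varepsilon^hV_2+o(\varepsilon^h).$$

In the linear system defining $*$, divide the $u_1$-row by $\varepsilon$ and the $u_2$-row by $\varepsilon^h$. The limiting matrix is block lower triangular, with diagonal blocks $\nabla^2P$, $\omega_*$ and $V_{22}$. Where $V_{22}\neq0$, solving the system gives

$$\partial_1*\partial_1\to\partial_1+\frac{V_{112}-V_{12}}{V_{22}}\,\partial_2,\qquad \partial_1*\partial_2\to\frac{V_{122}}{V_{22}}\,\partial_2 .$$

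Thus $\varepsilon^{-h}Q_{\Phi^\varepsilon}(\partial_1,\partial_2)=0$ implies, everywhere by analyticity,

$$\begin{aligned}0&=V_{22}V_{122}+V_{222}(V_{112}-V_{12})-V_{122}^2\\&=\sum_{\{\beta,\gamma\}}\omega_\beta\omega_\gamma\,\beta_2\gamma_2\det(\beta,\gamma)\det(\beta-\beta^*,\gamma-\beta^*).\end{aligned}$$

The second equality is a direct expansion over unordered pairs of distinct minimizers, and $\beta_2,\gamma_2$ are their second coordinates.

Every coefficient in this sum is nonzero. Indeed, the minimizers avoid the line $\mathbb R\beta^*$, and the line $\beta\cdot\nu_t=h$ through them avoids both $0$ and $\beta^*$. The first two minimizers along that line produce an exponent $\beta+\gamma$ that no other pair produces. Their term cannot cancel, a contradiction. ∎

**Lemma 5** (One-variable obstruction). *Let $L$ be a real exponential sum with exponents $\sigma_1<\dots<\sigma_m$, such that $L>0$ and $(\log L)''>0$ on $\mathbb R$. Compute $*$ from $e^rL(z)$. Let $R=e^{\tau r}E(z)$, where $E$ is a real exponential sum, and suppose $R_{zz}=\tau R_{\partial_z*\partial_z}$. Then $E=0$ in each of the following cases.*

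1. *$\tau>1$, and all exponents of $E$ lie in the open interval $(\tau\sigma_1,\tau\sigma_m)$.*
2. *$\tau<0$ and $m\ge3$.*

*Proof.* Write $\partial_z*\partial_z=a\partial_r+c\partial_z$. Then

$$aL+cL'=L'',\qquad aL'+cL''=L''',\qquad E''=\tau^2aE+\tau cE'. \tag{10}$$

Assume $E\ne0$. In case 1, $|E|/L^\tau$ tends to zero at both ends of $\mathbb R$, so it has a positive maximum. There $E'/E=\tau L'/L$, and (10) gives $E''/E=\tau^2L''/L$. Therefore

$$(\log|E|-\tau\log L)''=(\tau^2-\tau)(\log L)''>0,$$

which is impossible at a maximum.

In case 2, let $l_1,\dots,l_m$ be the terms of $L$. Eliminating $a$ and $c$ from (10) gives

$$\sum_{i<j}(\sigma_i-\sigma_j)^2\,l_il_j\,(\partial_z-\tau\sigma_i)(\partial_z-\tau\sigma_j)E=0 .$$

The lowest-order term shows that the smallest exponent of $E$ is $\tau\sigma_1$ or $\tau\sigma_2$. Likewise, its largest exponent is $\tau\sigma_{m-1}$ or $\tau\sigma_m$. Since $\tau<0$, this forces $m=3$ and $E\propto e^{\tau\sigma_2z}$. But then only the pair $(1,3)$ contributes, and its contribution is nonzero. ∎

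## 5. Classification of Constant Fisher Curvature

### 5.1. Zero Curvature

**Theorem 1** (Flat families are products). *The Fisher metric is flat if and only if the family is a product.*

*Proof.* One direction is Proposition 3. For the other, expand $\Phi=A$ at a facet and use induction on $k$. The function $P$ is flat by Lemma 2, so $P=\sum_jP_j(s_j)$ in suitable coordinates. This is trivial for $k=2$. Each $P_j''$ is the variance of a bounded variable, and so is bounded above.

After a shear and a rescaling of $u$, the first layer is a constant times $e^u$. Suppose that some coefficient in (4) is nonconstant, and let $U_h$ be the first, so that $h>1$. Exponentiating (4) shows that the coefficient of $e^{hu}$ in $Z/Z_0$ is $U_h$ plus a constant. That coefficient is nonnegative, so $U_h$ is bounded below.

On the other hand, polarizing (7) gives

$$\partial_i\partial_jU_h=(1-h)\,\delta_{ij}\,\frac{P_j'''}{P_j''}\,\partial_jU_h .$$

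Hence $\partial_jU_h=C_j(P_j'')^{1-h}$ for constants $C_j$. If $C_j\ne0$, this derivative has constant sign and is bounded away from zero, so $U_h$ is unbounded below. Thus all $C_j$ vanish and $U_h$ is constant, a contradiction.

All coefficients in (4) are therefore constant. By analyticity, $A$ is everywhere the sum of $\sum_jP_j(s_j)$ and a function of $u$. The Laplace transform factorizes, so the coordinates are independent. ∎

### 5.2. Nonzero Curvature Is Quantized

**Theorem 2** (Quantization). *If the Fisher metric has constant curvature $\kappa\ne0$, then $\kappa=1/(4n)$ for an integer $n\ge1$. If moreover $k=2$, then $Z^{1/n}$ is a real exponential sum.*

*Proof.* By repeated use of Lemma 2, every two-dimensional face has curvature $\kappa$. We may thus assume $k=2$. In this proof $(x,y)$ denotes coordinates of $\eta$. Equation (3) reads

$$\begin{aligned}&A_{yy}(A_{xxx}A_{xyy}-A_{xxy}^2)-A_{xy}(A_{xxx}A_{yyy}-A_{xxy}A_{xyy})\\&\qquad+A_{xx}(A_{xxy}A_{yyy}-A_{xyy}^2)=-4\kappa\,(A_{xx}A_{yy}-A_{xy}^2)^2 .\end{aligned} \tag{11}$$

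This extends to an identity of meromorphic functions on $\mathbb C^2$. Since (3) is polynomial in $v$ and $w$, it holds in all complex affine coordinates. Consider an irreducible component of $\{Z=0\}$ along which $Z$ vanishes to order $m$.

**Step 1: Curved Components.** Suppose the component is not a line. Near a generic point of it, suitable coordinates give

$$A=m\log(x-\gamma(y))+\text{holomorphic},\qquad \gamma(0)=\gamma'(0)=0,\quad c=\gamma''(0)\ne0 .$$

On $y=0$, as $x\to0$,

$$A_{xx}\sim-\frac m{x^2},\qquad A_{yy}\sim-\frac{mc}x,\qquad A_{xxx}\sim\frac{2m}{x^3},\qquad A_{xyy}\sim\frac{mc}{x^2}.$$

Also $A_{xy}$ and $A_{xxy}$ are $O(1)$, and $A_{yyy}=O(1/x)$. The coefficients of $x^{-6}$ in (11) give $-m^3c^2=-4\kappa m^4c^2$. Hence $\kappa=1/(4m)$.

**Step 2: Lines.** A complex line that misses $\mathbb R^2$ has a real direction. So if the component is a line, a real linear change and a complex translation take it to $x=0$. Then

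$$Z=x^m\sum_\sigma c_\sigma(x)e^{\sigma y}.$$

The sum has at least two terms. The $c_\sigma$ are nonzero entire functions, not all vanishing at $0$.

Suppose that two of the values $c_\sigma(0)$ are nonzero. Then $A_{yy}$ extends to $x=0$ with a nonzero value for generic $y$. The right side of (11) has a pole of order four, while the left side is $O(x^{-3})$. This is impossible.

So exactly one $c_{\sigma_0}(0)$ is nonzero. In particular $Z/x^m$ has no zero on the line, and the line meets no other component. Near the line,

$$A=m\log x+\log c_{\sigma_0}(x)+\sigma_0y+x^p\psi(y)+O(x^{p+1}),$$

where $p\ge1$ and $\psi$ is a nonzero exponential sum without constant term. The coefficients of $x^{2p-4}$ in (11) give

$$mp\,\big[(p+2)\psi''^2-(p+1)\psi'\psi'''\big]=-4\kappa m^2\psi''^2 .$$

Comparing the terms with the largest exponent yields $\kappa=-p/(4m)<0$.

**Step 3: The Sign.** For each real $v\ne0$, the restriction of $Z$ to $\mathbb Cv$ is an exponential sum with at least two terms. By Hadamard's factorization theorem it has a zero. So the zero set is nonempty.

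If $\kappa<0$, Steps 1 and 2 show that the components are pairwise disjoint lines. They then share a real direction $v$. The line $\mathbb Cv$ meets one of them and so equals it, contradicting $Z(0)>0$.

Therefore $\kappa>0$, and every component is curved and has the same multiplicity $n=1/(4\kappa)$. So $Z$ is locally an $n$th power. Since $\mathbb C^2$ is simply connected, $F=Z^{1/n}$ extends to an entire function.

**Step 4: Finiteness.** We use Bohr's classical mean-value argument. The binomial expansion at a vertex gives $F=\sum f_\beta e^{\beta\cdot\eta}$, with real coefficients and a locally finite set of real exponents. It converges absolutely on some plane $\operatorname{Re}\eta=\xi_0$. For $\xi=\xi_0$ we thus have

$$f_\beta=\lim_{\Lambda\to\infty}(2\Lambda)^{-2}\int_{[-\Lambda,\Lambda]^2}F(\xi+i\theta)\,e^{-\beta\cdot(\xi+i\theta)}\,d\theta .$$

Since $|F(\xi+i\theta)|\le Z(\xi)^{1/n}$, Cauchy's theorem in each variable shows that the limit does not depend on $\xi$. Hence $|f_\beta|\le\inf_\xi Z(\xi)^{1/n}e^{-\beta\cdot\xi}$. This infimum is zero unless $n\beta\in\mathcal P$, so only finitely many terms remain. ∎

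### 5.3. Positive Curvature

**Theorem 3** (Spherical families are bags). *The Fisher metric has constant curvature $1/(4n)$ if and only if the family is a bag of $n$ tokens.*

*Proof.* One direction is Proposition 3. For the other, $\Phi=e^{\eta_0}Z^{1/n}$ is flat by Lemma 1. For a face $\Gamma$, write $\Phi^\Gamma=e^{\eta_0}Z_\Gamma^{1/n}$.

Call a function a *join* if it equals $\sum_je^{r_j}L_j(z_j)$, where the $r_j,z_j$ are independent linear forms and the $L_j$ are real exponential sums. A block with two terms can be split into two blocks. We therefore require each $L_j$ either to be constant, with $z_j$ absent, or to have at least three terms. We show by induction on $k$ that $\Phi$ is a join.

**Step 1: Facets.** For every facet $\Delta$, the function $\Phi^\Delta$ is a join. For $k>2$ this follows from Lemma 2 and induction. For $k=2$, Theorem 2 shows that $\Phi$ is an exponential sum. Hence so is its leading part $\Phi^\Delta=e^rL(z)$.

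Each facet is thus a simplex, and the blocks of its join are the potentials of disjoint vertices and edges. In particular $L_j>0$, and $(\log L_j)''>0$ when $L_j$ is nonconstant. Call an edge *marked* if its potential has at least three terms. The marked edges of a facet are exactly its nonconstant blocks. Choose a facet $\Delta$ with the largest number of marked edges.

**Step 2: Some Vertex of $\Delta$ Lies on No Marked Edge of $\Delta$.** Let $\Gamma$ be the face of $\Delta$ opposite that vertex, and let $\Delta'$ be the other facet containing $\Gamma$. All marked edges of $\Delta$ lie in $\Gamma$. By maximality, the remaining vertex of $\Delta'$ lies on no marked edge of $\Delta'$. Hence $\Phi^\Delta-\Phi^\Gamma$ and $\Phi^{\Delta'}-\Phi^\Gamma$ are single exponentials.

Expand $\Phi$ at $\Gamma$. These two differences are the parts of (4) on the boundary rays of $\mathcal C$. So each boundary ray contains exactly one point of $\mathcal B$.

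By Lemma 4, both points lie in the first layer of an admissible $\nu$. By Lemma 2, after a shear that layer is $e^rL(z)$, where $(r,z)$ are coordinates of $u$ with $\partial_r=\nu$. The two boundary points correspond to the extreme exponents $\sigma_1$ and $\sigma_m$ of $L$.

Suppose there is another layer, and let $R$ be the next one, of height $h$. For fixed $s$ it has the form $e^{hr}E(z)$. Its exponents avoid the boundary rays, so those of $E$ lie in $(h\sigma_1,h\sigma_m)$. By (8) and case 1 of Lemma 5, $R=0$, a contradiction. Hence $\Phi=\Phi^\Gamma+e^rL(z)$, which is a join.

**Step 3: Every Vertex of $\Delta$ Lies on a Marked Edge of $\Delta$.** Expand $\Phi$ at $\Delta$. Now $P=\sum_je^{r_j}L_j(z_j)$, every $L_j$ has at least three terms, and $f=\sum_j\partial_{r_j}$. After a shear and a rescaling, the first layer is $ce^u$. Suppose there is a next layer $e^{hu}\rho(s)$, and put $\tau=1-h<0$.

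Polarizing (7) gives $\rho_{vv'}=\tau\rho_{v*v'}$. The product $\partial_{r_j}*v$ equals $v$ if $v$ belongs to block $j$, and vanishes if $v$ belongs to another block. Thus $\tau^{-1}\partial_{r_j}\rho$ depends only on block $j$ and has the form $e^{\tau r_j}E_j(z_j)$. Since $\rho_f=\tau\rho$ by (8),

$$\rho=\sum_je^{\tau r_j}E_j(z_j).$$

Each summand satisfies the differential equation of Lemma 5.

Each $E_j$ is also an exponential sum. For $k=2$ this follows from Theorem 2. For $k>2$ there are at least two blocks. The lowest layer of the exponential sum $\widehat Z-(P+ce^u)^n$ is $nP^{n-1}\rho\,e^{hu}$, so $P^{n-1}\rho$ is an exponential sum. For $i\ne j$, its coefficient of $e^{\tau r_j+(n-1)r_i}$ is $E_j(z_j)L_i(z_i)^{n-1}$. No other summand of $\rho$ contributes, because $\tau<0$. Fixing $z_i$ proves the claim.

Case 2 of Lemma 5 now gives $\rho=0$, a contradiction. Hence $\Phi=P+ce^u$ is a join, and the induction is complete.

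**Step 4: Positivity.** The join $\Phi$ has at least two blocks, since $k+1\ge3$. For $i\neq j$, the coefficient of $e^{r_j+(n-1)r_i}$ in $\widehat Z=\Phi^n$ is $nL_j(z_j)L_i(z_i)^{n-1}$, and it has nonnegative coefficients. As in Step 1, $L_i(0)>0$. Setting $z_i=0$ shows that $L_j$ has positive coefficients.

Finally $\mathbf 1=\sum_j\partial_{r_j}$. So the $r_j-r_1$ for $j\ge2$ and the $z_j$ are linear coordinates of $\eta$, and $r_1-\eta_0$ is linear in $\eta$. This is (2) up to an affine change of $T$. ∎

### 5.4. When Does One Embedded Metric Suffice?

**Theorem 4** (Sharp boundary at minimal width). *Let $K\subset\mathcal M$ be nonempty and open.*

1. *Every head that is Bayes-aligned on $K$ has width at least $k$. Width $k$ is attainable if and only if the family is a product.*
2. *Every such bias-free head has width at least $k+1$. Width $k+1$ is attainable if and only if the family is a bag of $n$ tokens for some $n$. Every head attaining it has $W=W^\top\succ0$ and, for $t,\mu\in K$,*

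$$S(t,\mu)=4n\cos\angle\big(W^{1/2}\phi(t),\,W^{1/2}\phi(\mu)\big).$$

*Proof.* Combine Propositions 2 and 3 with Theorems 1–3. In part 2, the constant $\phi^\top W\phi$ is the reciprocal of the curvature, so it equals $4n$. ∎

**Interpretation.** Symmetry, positivity and normalization were not assumed. Bayes alignment forces all three in a narrowest bias-free head, and the scale of the score reveals the number of tokens in the bag. A Lorentzian score of width $k+1$ is never aligned without a bias.

## 6. Examples

**Bernoulli and Poisson Features.** Independent Bernoulli features are served by $\phi_j=2\arcsin\sqrt{\mu_j}$. The product construction does not need a finite alphabet, and $\phi_j=2\sqrt{\mu_j}$ serves independent Poisson features. These are the classical variance-stabilizing maps. Both non-Gaussian models tested by Rubacher (2026) thus need only one embedded metric in the small-noise regime.

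**Coupled Spins.** Let $\mathcal A=\{0,1\}^k$ with arbitrary positive weights, as in an Ising model with fixed couplings and unknown fields. The polytope is not a simplex, so the family is not a bag. Any product structure must use the axes of the cube. A single nonzero coupling, however weak, therefore rules out both minimal widths on every open set.

**Optional Ratings.** Let a token be either blank or a rating from a finite set. Let $T$ record whether a rating was given and, if so, its value. This is a bag with one marked type. Cosine attention of width three is aligned, whatever the number of rating levels and their base weights.

**Mean and Variance on a Grid.** Let $T=(y,y^2)$ with $y\in\{0,\dots,m\}$ and $m\ge3$. The polytope is neither a triangle nor a parallelogram, so no base weights give constant curvature. The continuous analogue, the normal family, has curvature $-1/2$.

## 7. Related Work

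Kunde et al. (2025) and Rubacher (2026) supply the attention setting. The quadratic boundary in the latter concerns the identity embedding. Cosine and hyperbolic scores were proposed as architectures by Henry et al. (2020) and Gulcehre et al. (2019).

An embedding of width $k$ satisfying (1) is a covariance-stabilizing transformation. Holland (1973) gave a differential criterion for their existence in dimension two and showed that the trinomial has none. Theorem 1 settles their existence for every finite exponential family. The spherical geometry of the multinomial is classical; see Kass (1989). Ruppeiner (1995) interprets thermodynamic curvature as a measure of interaction, and Theorem 1 gives an exact finite-state form of the idea that zero curvature means none.

The closest geometric work is that of Totaro (2004) on Hessian metrics of homogeneous polynomials. It contains the cone construction and the observation that sums of forms in at most two variables each give flat metrics. These are the polynomial counterparts of our joins. Totaro also notes that an irreducible ternary form admits only one possible constant curvature. He asks whether such sums, their limits and Dubrovin's example of the Maschke sextic exhaust the flat ternary forms. Theorem 3 answers the analogous question for positive exponential sums in every dimension, and no exceptional example occurs. It does not settle the polynomial question.

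Peng and Zhang (2019) study equation (11) and find special solutions, including separable potentials and $e^rL(z)$. They leave open the recovery of distributions from potentials and the higher-dimensional problem. Cortés Oyarce and Petrache (2026) prove curvature bounds for exponential families and exhibit extremal two-parameter families of constant curvature.

Molitor (2019) and Tojo and Yoshino (2026) classify one-dimensional families of constant *Hessian* curvature, a different invariant, and Molitor also finds an integer quantization on finite alphabets. Equation (7) is the equation for affine functions of an $\alpha$-connection (Amari and Nagaoka, 2000). We know of no earlier classification of finite exponential families with constant Fisher sectional curvature, even for $k=2$.

## 8. Discussion and Limitations

**Scope.** The attention results concern smooth embeddings, known class means and the small-noise limit. They determine when the least width is attainable. They do not give the exact width needed by other families, which is at most $2k$ with a bias, or the error of the best narrow head. We make no claim about training.

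**Infinite Alphabets.** Finiteness cannot simply be dropped. The compound Poisson potential $A=e^r(1+e^z+e^{2z})$ is flat by the computation in Lemma 1. It is not a product, since its three exponent vectors do not lie on two lines through the origin. The negative multinomial potential $A=-m\log(1-\sum_je^{\eta_j})$ has curvature $-1/(4m)$, by Lemma 1 with $\lambda=-1/m$. We do not know whether the classification extends to bounded statistics with infinitely many values.

## 9. Conclusion

On a finite alphabet, the Fisher metric has constant curvature only for independent features and for bags of marked tokens. These are exactly the models that one minimal-width attention head can serve in the small-noise regime. The first class requires a Euclidean metric with a key bias, and the second requires cosine attention.

## Impact Statement

This work is theoretical. It identifies the statistical assumptions under which narrow Euclidean or cosine attention gives correct posteriors. It should not be read as a description of what large trained models compute.
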